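\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}

\title{Explicit Restricted Isometries with the Optimal Exponent\\ in Every $\ell_\alpha$, $\alpha\neq2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every fixed $\alpha\ge1$ and $\varepsilon>0$, we construct explicit matrices with $k^{\alpha+\varepsilon}(\delta^{-1}\log N)^{O(1)}$ rows that preserve the $\ell_\alpha$ norm of all $k$-sparse vectors in $\R^N$ up to a factor $1\pm\delta$. When $\alpha\ne2$, no family of matrices achieves an exponent below $\alpha$. For such $\alpha>1$, this exponent had been approached only by random matrices. The same matrices, rescaled, preserve every $\ell_\beta$ norm or quasi-norm with $0<\beta\le\alpha$, and their entries are computable in polylogarithmic time. The proof rests on a recursion for hash families in which each piece of the seed is used twice, once to hash and once to shrink the universe. We also give explicit restricted isometries at linear sparsity for the whole range $1<\alpha<2$.
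\end{abstract}

\section{Introduction}

A matrix $\Omega\in\R^{M\times N}$ has the Restricted Isometry Property (RIP) of Cand\`es and Tao \cite{ct} if
\[
(1-\delta)\norm{x}_2^2\le\norm{\Omega x}_2^2\le(1+\delta)\norm{x}_2^2
\]
whenever $x$ is $k$-sparse, that is, has at most $k$ non-zero entries. Random matrices achieve this with $O(k\log(eN/k))$ rows for fixed $\delta$. A central problem of compressed sensing is to match random matrices by \emph{explicit} ones, meaning matrices produced by a deterministic polynomial-time algorithm. In the Euclidean norm, a polynomial gap remains. Reed--Solomon codes give $O(k^2\log^2N)$ rows \cite{devore}. Bourgain et al.\ \cite{bdfkk} went slightly below the exponent $2$ in a range of parameters, and K\"ummerle and Mixon \cite{km} recently reached $k=M^{2/3-o(1)}$.

Several versions of the RIP measure $x$ in $\ell_\alpha$ instead. Otero and Arce \cite{otero} studied one for $\alpha$-stable matrices with $1\le\alpha\le2$. Krishnan \cite{krishnan}, whose paper is the starting point of this one, considered $0<\alpha<1$. His Restricted Quasiconvexity Isometry Property (RQIP) asks that $\norm{\Omega x}_p$ be nearly proportional to $\norm{x}_\alpha$ on sparse vectors, for some $p<\alpha$. The number of rows he requires is a power of $N/k$, which raises the question of how few rows can preserve $\ell_\alpha$, and with which matrices. Friedland and Gu\'edon \cite{fg} had answered this with a different random ensemble when $p<\alpha<2$ and $p\le1$.

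We treat the endpoint $p=\alpha$, where the input and the output are measured in the same norm:
\begin{equation}\label{eq:rip}
(1-\delta)\norm{x}_\alpha^\alpha\le\norm{\Omega x}_\alpha^\alpha\le(1+\delta)\norm{x}_\alpha^\alpha
\qquad\text{for all $k$-sparse }x.
\end{equation}
Moments of stable laws are of no use here when $\alpha\neq2$. The $\alpha$-th moment is infinite for $\alpha<2$, and there is no stable law for $\alpha>2$.

For $\alpha=1$, Berinde et al.\ \cite{bgiks} derived \eqref{eq:rip} from lossless expansion. The expanders of Guruswami, Umans and Vadhan \cite{guv} then give explicit matrices with $k^{1+\varepsilon}(\log N)^{O(1)}$ rows, and the same argument covers $\alpha<1$. For $\alpha>1$, $\alpha\ne2$, Allen-Zhu, Gelashvili and Razenshteyn \cite{agr} found that the optimal number of rows is $k^\alpha$ up to logarithmic factors, when $N$ is large compared with $k$. Their matrices are random. Reed--Solomon matrices need about $k^2$ rows for $\alpha<2$ and $k^{2\alpha-2}$ rows for $\alpha>2$ in the usual analysis (Remark \ref{rem:rs}). Guruswami, Manohar and Mosheiff \cite{gmm} obtained explicit matrices at linear sparsity for $1\le\alpha<\alpha_0$, where $\alpha_0<2$ is determined by the quality of the available expanders. We know of no earlier explicit construction that approaches the optimal exponent for any $\alpha>1$.

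Our main result, the Explicit RIP Theorem (Theorem \ref{thm:main}), gives one for every $\alpha\ne2$. For fixed $\alpha\ge1$ and $\varepsilon>0$, it produces a multiple of a $0/1$ matrix that satisfies \eqref{eq:rip} with
\[
M\le k^{\alpha+\varepsilon}\left(\frac{\log N}{\delta}\right)^{C(\alpha,\varepsilon)}.
\]
The proof has two main parts. (i) We reduce \eqref{eq:rip} to a crude bound on the $\alpha$-th moment of the bucket sizes of a family of hash functions (Lemma \ref{lem:iso}). (ii) We transfer such a bound from a small universe to a much larger one, at almost no cost in the number of functions (Lemma \ref{lem:share}). After three applications of (ii), the required small family can be found by exhaustive search.

Shrinking the universe and then searching is a standard method of derandomization; see \cite{nss}. Hashing repeatedly with fresh seeds, and retrying after a failure, are also familiar from the theory of extractors \cite{wz,rrv}. The difficulty is that shrinking and hashing each cost a factor of about $k^{\alpha-1}$ in $M$, and we can afford this factor only once. The new idea is to drive both operations by the same seed.

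The exponent is optimal for $k\le\sqrt N$ when $1<\alpha<2$. When $\alpha>2$, it is optimal for $k\le N^{1/\alpha}$, and beyond that point $M$ must be of order $N$ (Proposition \ref{prop:lower}). In particular, for every $\alpha<2$ the explicit matrices have subquadratically many rows in $k$, with only polylogarithmic dependence on $N$. A separate short argument removes the restriction $\alpha<\alpha_0$ of \cite{gmm} at linear sparsity, using signed matrices (Proposition \ref{prop:linear}).

\section{Preliminaries}

This section sets up hash families and proves the lemmas behind (i) and (ii). Logarithms are to base $2$ unless written $\ln$.

\begin{definition}[RIP in $\ell_\alpha$]
Let $\alpha>0$ and $\norm{x}_\alpha^\alpha=\sum_j|x_j|^\alpha$. A matrix $\Omega\in\R^{M\times N}$ has the \emph{$(\delta,k)$-RIP in $\ell_\alpha$} if it satisfies \eqref{eq:rip}.
\end{definition}

For the rest of this section, fix $\alpha>1$ and put
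\[
s=\alpha-1>0.
\]

\begin{definition}[Bounded Hash Family]
A \emph{hash family} on a finite set $U$ is a collection $H=(h_y)_{y\in Y}$ of maps $h_y:U\to V$. We call $U$ the universe, $Y$ the set of seeds and $V$ the set of buckets. For $S\subseteq U$ and a map $h$ defined on $S$, let
\[
\Phi(S,h)=\sum_v|S\cap h^{-1}(v)|^\alpha .
\]
For an integer $k\ge1$ and a real $\Lambda\ge1$, the family is \emph{$(k,\Lambda)$-bounded} if $\E_y\Phi(S,h_y)\le\Lambda|S|$ whenever $|S|\le k$. Random seeds are always uniformly distributed.
\end{definition}

Refining the partition into buckets cannot increase $\Phi$. If $S$ is the disjoint union of $S_1,\dots,S_r$, then convexity gives
\begin{equation}\label{eq:split}
\Phi(S,h)\le r^s\sum_{i=1}^r\Phi(S_i,h).
\end{equation}
Any set $S$ can be cut into $\lceil|S|/k\rceil\le2\max\{1,|S|/k\}$ parts of size at most $k$. Hence a $(k,\Lambda)$-bounded family satisfies
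\begin{equation}\label{eq:large}
\E_y\Phi(S,h_y)\le2^s\Lambda\left(|S|+k^{-s}|S|^\alpha\right)\qquad\text{for every }S\subseteq U.
\end{equation}

The first lemma turns a bounded family into a near-isometry, at a cost that is polynomial in $\Lambda$. The device of isolating the largest coordinate in each row comes from \cite{bgiks}.

\begin{lemma}[From Bounded Families to Isometries]\label{lem:iso}
Let $H$ be a $(k,\Lambda)$-bounded family on $U=\{0,1\}^n$, with seeds $Y$ and buckets $V$, where $k\le2^n$. Let $0<\delta\le1/2$, and let $q$ be a power of two such that
\begin{equation}\label{eq:q}
q\ge n\left(\frac{\Lambda}{\eta}\right)^{1/\min\{1,s\}},\qquad\text{where}\quad\eta=\left(\frac{\delta}{2\alpha(n+1)}\right)^{\alpha}.
\end{equation}
For $j\in U$, let $P_j$ be the polynomial over $\F_q$ of degree less than $n$ whose coefficients are the bits of $j$. Define a $0/1$ matrix $A$, with rows indexed by $Y\times\F_q\times V\times\F_q$ and columns by $U$, by
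\[
A_{(y,z,v,w),j}=1\quad\Longleftrightarrow\quad h_y(j)=v\ \text{ and }\ P_j(z)=w.
\]
Then $A$ has $|Y||V|q^2$ rows and $D=|Y|q$ ones in each column. For every $\beta\in(0,\alpha]$, the matrix $D^{-1/\beta}A$ has the $(\delta,k)$-RIP in $\ell_\beta$.
\end{lemma}

\begin{proof}
The two counts are immediate. Let $J_\rho\subseteq U$ be the support of row $\rho$.

\textbf{Step 1: Collisions within a set.}
We claim that
\begin{equation}\label{eq:excess}
\frac1D\sum_\rho\big(|S\cap J_\rho|-1\big)_+^\alpha\le\eta|S|\qquad\text{whenever }|S|\le k.
\end{equation}
Fix $y$ and $v$, and let $B=S\cap h_y^{-1}(v)$. For $j\in B$ and a random $z\in\F_q$, let $Z_j$ count the $j'\in B\setminus\{j\}$ with $P_{j'}(z)=P_j(z)$. Then $\E_zZ_j\le|B|n/q$. Use Jensen's inequality if $s\le1$, and $Z_j^s\le|B|^{s-1}Z_j$ if $s>1$. In both cases,
\[
\E_zZ_j^s\le(n/q)^{\min\{1,s\}}|B|^s\le(\eta/\Lambda)|B|^s.
\]
A row $(y,z,v,w)$ containing $c\ge1$ elements of $B$ contributes $(c-1)^\alpha\le c(c-1)^s$, and the last quantity is the sum of $Z_j^s$ over these elements. So the sum of the contributions over $w$, averaged over $z$, is at most $(\eta/\Lambda)|B|^\alpha$. Summing over $v$ and averaging over $y$ proves \eqref{eq:excess}. Since $(|S\cap J_\rho|-1)_+$ is an integer, \eqref{eq:excess} remains true with any exponent in $(0,\alpha]$ in place of $\alpha$.

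\textbf{Step 2: The leading coordinates.}
Let $x$ be $k$-sparse with $\norm{x}_\beta=1$, and put $S_\tau=\{j:|x_j|>\tau\}$ for $\tau>0$. In each non-empty $J_\rho$, choose an index that maximizes $|x_j|$ and call it the leader. Let $a_\rho$ be the value of $x$ at the leader, with $a_\rho=0$ for an empty row. Let $J'_\rho$ be $J_\rho$ without its leader. Then
\[
|S_\tau\cap J'_\rho|=\big(|S_\tau\cap J_\rho|-1\big)_+ .
\]
By \eqref{eq:excess} with exponent $1$,
\begin{equation}\label{eq:nonlead}
\frac1D\sum_\rho\sum_{j\in J'_\rho}|x_j|^\beta
=\int_0^\infty\beta\tau^{\beta-1}\frac1D\sum_\rho|S_\tau\cap J'_\rho|\,d\tau
\le\eta\int_0^\infty\beta\tau^{\beta-1}|S_\tau|\,d\tau=\eta.
\end{equation}
Each index lies in exactly $D$ rows, so
\begin{equation}\label{eq:lead}
1-\eta\le D^{-1}\norm{a}_\beta^\beta\le1.
\end{equation}

\textbf{Step 3: The remaining coordinates.}
If $\beta\le1$, then $\big||(Ax)_\rho|^\beta-|a_\rho|^\beta\big|\le\sum_{j\in J'_\rho}|x_j|^\beta$. By \eqref{eq:nonlead} and \eqref{eq:lead}, the number $D^{-1}\norm{Ax}_\beta^\beta$ is then within $2\eta\le\delta$ of $1$.

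Now let $1<\beta\le\alpha$. We have $|(Ax)_\rho-a_\rho|\le\int_0^1|S_\tau\cap J'_\rho|\,d\tau$ and $|S_\tau|\le\min\{k,\tau^{-\beta}\}$. Minkowski's inequality and \eqref{eq:excess} with exponent $\beta$ give
\[
D^{-1/\beta}\norm{Ax-a}_\beta\le\int_0^1(\eta|S_\tau|)^{1/\beta}\,d\tau\le\eta^{1/\alpha}(1+\ln k)\le\theta,
\qquad\text{where }\theta=\frac{\delta}{2\alpha}.
\]
Since $\eta\le\theta$, it follows from \eqref{eq:lead} that $1-2\theta\le D^{-1/\beta}\norm{Ax}_\beta\le1+\theta$. Finally, $(1-2\theta)^\beta\ge1-\delta$ and $(1+\theta)^\beta\le e^{\delta/2}\le1+\delta$.
\end{proof}

\begin{remark}\label{rem:rs}
The family with one seed and one bucket is $(k,k^s)$-bounded. For this family, $A$ is a Reed--Solomon matrix as in \cite{devore}, with $k^{2\max\{1,s\}}(n/\delta)^{O(1)}$ rows. To reach the exponent $\alpha$, we shall need about $k^s$ seeds, about $k$ buckets, and $\Lambda\le k^\varepsilon$.
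\end{remark}

A random family has these parameters, as one expects from \cite{agr}. We shall use this only on very small universes.

\begin{lemma}[Bounded Families by Exhaustive Search]\label{lem:base}
Let $n,\kappa\ge1$ be integers, $d=\lceil s\kappa\rceil$ and $L=n+d+\kappa+6$. There is a $(2^\kappa,2(2L)^\alpha)$-bounded family on $\{0,1\}^n$ with seeds $Y=\{0,1\}^d$ and buckets $V=\{0,1\}^\kappa$. One can be found deterministically in time $\exp(2^{O(n+\kappa)})$.
\end{lemma}

\begin{proof}
For $S\subseteq\{0,1\}^n$ and $T\subseteq Y\times V$, let $I(S,T)$ count the pairs $(j,y)\in S\times Y$ with $(y,h_y(j))\in T$. We first find a family such that
\begin{equation}\label{eq:inc}
I(S,T)\le L(|S|+|T|)\qquad\text{for all $T$ and all $S$ with $|S|\le2^\kappa$}.
\end{equation}
Choose all values $h_y(j)$ independently and uniformly, and fix non-empty $S$ and $T$. Then $I(S,T)$ is a sum of independent indicators with mean $|S||T|2^{-\kappa}\le|T|$. With $a=L(|S|+|T|)$,
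\[
\mathbb P\big(I(S,T)\ge a\big)\le\frac{|T|^a}{a!}\le(e/L)^a\le2^{-a}.
\]
There are at most $2^{n\sigma+(d+\kappa)u}$ pairs with $|S|=\sigma$ and $|T|=u$. So \eqref{eq:inc} fails with probability at most $\sum_{\sigma,u\ge1}2^{-6(\sigma+u)}<1$. We take the lexicographically first family satisfying \eqref{eq:inc}. Checking all families against all pairs $(S,T)$ takes the stated time.

Given $S$ with $|S|\le2^\kappa$, let $T$ consist of the pairs $(y,v)$ with $|S\cap h_y^{-1}(v)|>2L$. Then $2L|T|\le I(S,T)$, so \eqref{eq:inc} gives $I(S,T)\le2L|S|$. Treating the buckets outside and inside $T$ separately, we obtain
\[
\E_y\Phi(S,h_y)\le(2L)^s|S|+2^{-d}\,2^{s\kappa}I(S,T)\le\big((2L)^s+2L\big)|S|\le2(2L)^\alpha|S|.\qedhere
\]
\end{proof}

Hashing several times multiplies the admissible set sizes. It matters below that the input to each round may depend on the earlier seeds.

\begin{lemma}[Adaptive Products]\label{lem:prod}
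Let $H$ be $(k,\Lambda)$-bounded on $U$, let $T$ be a finite set, and let $y_1,\dots,y_r$ be independent seeds, where $r\ge0$. For each $i$, let $c_i:T\to U$ be an injective map that is determined by $y_1,\dots,y_{i-1}$. Put
\[
g(j)=\big(h_{y_1}(c_1(j)),\dots,h_{y_r}(c_r(j))\big).
\]
Then
\[
\E\,\Phi(T,g)\le(2^\alpha\Lambda)^r\,|T|\,\max\{1,|T|/k^r\}^s .
\]
\end{lemma}

\begin{proof}
Let $g_i$ consist of the first $i$ components of $g$. Put $a_i=\E\,\Phi(T,g_i)$, $m_i=\max\{1,|T|/k^i\}^s$ and $K=2^s\Lambda$. The map $g_0$ is constant, so $a_0=|T|m_0$.

Condition on $y_1,\dots,y_{i-1}$. This fixes $c_i$ and the buckets of $g_{i-1}$. Apply \eqref{eq:large} to the image under $c_i$ of each of these buckets, and sum. Taking expectations gives
\[
a_i\le K\big(|T|+k^{-s}a_{i-1}\big).
\]
Since $K\ge1$, $m_i\ge1$ and $k^{-s}m_{i-1}\le m_i$, induction yields $a_i\le(2K)^i|T|m_i$.
\end{proof}

To shrink the universe, we use the lossless condenser obtained from Parvaresh--Vardy codes.

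\begin{lemma}[Lossless Condenser {\cite[Theorem 3.3]{guv}}]\label{lem:guv}
For integers $n\ge2$ and $m,d\ge1$, there are maps $\Gamma_y:\{0,1\}^n\to\{0,1\}^{md}$, indexed by $y\in\{0,1\}^d$ and computable deterministically in time polynomial in $n,m,d$, such that
\[
\E_y|\Gamma_y(S)|\ge(1-nm2^{-d})|S|\qquad\text{whenever }|S|\le2^m.
\]
\end{lemma}

In detail, let $q=2^d$ and let $E$ be irreducible of degree $n$ over $\F_q$. For a polynomial $f$ of degree less than $n$, put $\Gamma_y(f)=\big((f^{h^i}\bmod E)(y)\big)_{0\le i<m}$. The cited theorem states that $\sum_{y\in\F_q}|\Gamma_y(S)|\ge(q-(n-1)(h-1)m)|S|$ whenever $|S|\le h^m$. We take $h=2$ and restrict to polynomials with coefficients in $\{0,1\}$. The field and the polynomial $E$ can be constructed deterministically in polynomial time \cite{shoup}.

The next lemma is the core of the construction.

\begin{lemma}[Shrinking the Universe with a Shared Seed]\label{lem:share}
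Let $k,t\ge1$ be integers. Let $\Gamma_y:X\to W$, $y\in Y$, be maps between finite sets such that
\begin{equation}\label{eq:cond}
\E_y|\Gamma_y(S)|\ge(1-k^{-s})|S|\qquad\text{whenever }|S|\le k^t.
\end{equation}
Let $H=(h_y)_{y\in Y}$ be a $(k,\Lambda)$-bounded family on $W^t$ with the same seed set. Fix $w_0\in W$. For $\mathbf y=(y_0,\dots,y_t)\in Y^{t+1}$ and $j\in X$, define
\begin{align*}
c_i(j)&=\big(\Gamma_{y_0}(j),\dots,\Gamma_{y_{i-1}}(j),w_0,\dots,w_0\big)\in W^t\qquad(1\le i\le t),\\
g_{\mathbf y}(j)&=\big(h_{y_1}(c_1(j)),\dots,h_{y_t}(c_t(j))\big).
\end{align*}
Then $(g_{\mathbf y})$ is a $\big(k^t,(4^\alpha\Lambda)^t\big)$-bounded family on $X$.
\end{lemma}

\begin{proof}
Fix $S\subseteq X$ with $|S|\le k^t$, and fix an ordering of $X$.

\textbf{Step 1: Sorting the elements by waiting time.}
Put $S_0=S$. For $r=0,\dots,t-1$, let $T_r$ consist of the first element of each non-empty fibre of $\Gamma_{y_r}$ on $S_r$, and let $S_{r+1}=S_r\setminus T_r$. Finally, put $T_t=S_t$. The sets $T_0,\dots,T_t$ partition $S$, and $T_r$ is determined by $y_0,\dots,y_r$.

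The set $S_r$ is determined by $y_0,\dots,y_{r-1}$, so it is independent of $y_r$. Also, $|S_{r+1}|=|S_r|-|\Gamma_{y_r}(S_r)|$. By \eqref{eq:cond}, we get $\E|S_{r+1}|\le k^{-s}\,\E|S_r|$, and therefore
\begin{equation}\label{eq:wait}
\E|T_r|\le\E|S_r|\le k^{-rs}|S|\qquad(0\le r\le t).
\end{equation}

\textbf{Step 2: Hashing after the wait.}
Fix $r$ and condition on $y_0,\dots,y_r$, which fixes $T_r$. For $r<i\le t$, the map $c_i$ has $\Gamma_{y_r}$ as a component. It is therefore injective on $T_r$, whatever the later seeds are. Moreover, $c_i$ is determined by the seeds that precede $y_i$. Thus Lemma \ref{lem:prod} applies to $T_r$ and the last $t-r$ components of $g_{\mathbf y}$. The first $r$ components only refine the buckets. Since $|T_r|/k^{t-r}\le k^r$, we obtain
\begin{equation}\label{eq:after}
\E\big[\Phi(T_r,g_{\mathbf y})\mid y_0,\dots,y_r\big]\le(2^\alpha\Lambda)^t\,k^{rs}\,|T_r|.
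\end{equation}

\textbf{Step 3: Adding the parts.}
The factor $k^{rs}$ in \eqref{eq:after} cancels the factor $k^{-rs}$ in \eqref{eq:wait}. Hence $\E\,\Phi(T_r,g_{\mathbf y})\le(2^\alpha\Lambda)^t|S|$ for every $r$. By \eqref{eq:split} and $t+1\le2^t$,
\[
\E\,\Phi(S,g_{\mathbf y})\le(t+1)^\alpha(2^\alpha\Lambda)^t|S|\le(4^\alpha\Lambda)^t|S|.\qedhere
\]
\end{proof}

\begin{remark}
An element that waits $r$ rounds for the condenser misses $r$ rounds of hashing, but a wait of that length is rare enough to pay for them. The construction uses $t+1$ seeds. Separate seeds for condensing and hashing would require $2t$, and would lead to the exponent $2\alpha-1$ instead of $\alpha$.
\end{remark}

\section{Proof of the Explicit RIP Theorem}

We can now give the precise statement.

\begin{theorem}[Explicit RIP Theorem]\label{thm:main}
For every $\alpha\ge1$ and $\varepsilon>0$, there is a constant $C=C(\alpha,\varepsilon)$ with the following property. Let $N\ge2$ and $1\le k\le N$ be integers, and let $0<\delta\le1/2$. Then there is a matrix $A\in\{0,1\}^{M\times N}$, with exactly $D$ ones in each column, such that
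\[
M\le k^{\alpha+\varepsilon}\left(\frac{\log N}{\delta}\right)^{C},\qquad
D\le k^{\alpha-1+\varepsilon}\left(\frac{\log N}{\delta}\right)^{C},
\]
and $D^{-1/\beta}A$ has the $(\delta,k)$-RIP in $\ell_\beta$ for every $\beta\in(0,\alpha]$. A deterministic algorithm computes any given entry of $A$ in time $(\log(N/\delta))^C$, and lists the ones in a given column in time $D(\log(N/\delta))^C$.
\end{theorem}

\begin{proof}
The isometry conclusion for one value of $\alpha$ includes that for all smaller values. After increasing $\alpha$ by at most $\varepsilon/2$ and halving $\varepsilon$, we may therefore assume that $\alpha$ is rational and $s=\alpha-1>0$. We may also round $\delta$ down to a power of $1/2$.

For integers $n\ge2$, $\kappa\ge1$ and a real $\gamma>0$, an \emph{$(n,\kappa,\gamma)$-family} is a $(2^\kappa,2^{\gamma\kappa})$-bounded family on $\{0,1\}^n$ with seeds $\{0,1\}^d$ and buckets $\{0,1\}^b$, where
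\[
d\le(1+\gamma)s\kappa,\qquad b\le(1+\gamma)\kappa.
\]
These conditions become weaker as $\gamma$ grows. To \emph{evaluate} the family is to compute $h_y(j)$ from $n,\kappa,y,j$. The evaluation time includes any exhaustive search.

\textbf{Step 1: Increasing the set size.}
Suppose we have an $(n,\kappa_0,\gamma)$-family, with $\gamma\le1$ and $\gamma\kappa_0\ge\alpha$. We claim that it yields an $(n,\kappa,4\gamma)$-family for every integer $\kappa\ge\kappa_0/\gamma$.

Let $r=\lceil\kappa/\kappa_0\rceil$, so that $\kappa\le r\kappa_0\le(1+\gamma)\kappa$. Apply Lemma \ref{lem:prod} with every $c_i$ equal to the inclusion map. The resulting family is $(2^\kappa,\Lambda)$-bounded, where
\[
\log\Lambda=r(\alpha+\gamma\kappa_0)\le2\gamma r\kappa_0\le4\gamma\kappa.
\]
Its seeds have length at most $(1+\gamma)^2s\kappa$, and its buckets have length at most $(1+\gamma)^2\kappa$. As $(1+\gamma)^2\le1+4\gamma$, the claim follows. One evaluation uses $r\le\kappa$ evaluations of the original family.

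\textbf{Step 2: Increasing the universe.}
Let $\gamma=1/t$ for a positive integer $t$, and let the integers $n\ge2$ and $\kappa_0$ satisfy
\begin{equation}\label{eq:kappa}
\gamma\kappa_0\ge2\alpha,\qquad 2^{\gamma s\kappa_0}\ge nt\kappa_0.
\end{equation}
Put
\[
d=\lceil(1+\gamma)s\kappa_0\rceil,\qquad m=t\kappa_0,\qquad n'=tmd.
\]
We claim that an $(n',\kappa_0,\gamma)$-family yields an $(n,t\kappa_0,5\gamma)$-family.

Pad the seeds of the given family with unused bits, so that they have length exactly $d$. By \eqref{eq:kappa}, we have $nm2^{-d}\le2^{-s\kappa_0}$. Hence the condenser of Lemma \ref{lem:guv} satisfies \eqref{eq:cond} with $k=2^{\kappa_0}$ and $W=\{0,1\}^{md}$. Since $W^t=\{0,1\}^{n'}$, Lemma \ref{lem:share} gives a $(2^{t\kappa_0},\Lambda)$-bounded family on $\{0,1\}^n$, where
\[
\log\Lambda=t(2\alpha+\gamma\kappa_0)\le2\gamma t\kappa_0.
\]
Its buckets have length at most $(1+\gamma)t\kappa_0$. Condition \eqref{eq:kappa} implies $\gamma s\kappa_0\ge1$, so its seeds have length
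\[
(t+1)d\le(1+\gamma)(1+2\gamma)st\kappa_0\le(1+5\gamma)st\kappa_0.
\]
This proves the claim. One evaluation uses $t$ evaluations of the given family and $t$ of the condenser.

\textbf{Step 3: Making the search negligible.}
Let $\lambda(z)=\log(z+2)$, and let $\lambda_r$ be its $r$-th iterate, with $\lambda_0(z)=z$. For $z\ge2$ and an integer $a\ge1$, we have $\lambda(z)\ge2$ and $\lambda(z^a)\le a\lambda(z)\le\lambda(z)^a$. It follows that
\begin{equation}\label{eq:iter}
\lambda_r(z^a)\le\lambda_r(z)^a.
\end{equation}
We prove the following statement by induction on $r\ge0$.

\begin{quote}
$(\mathrm P_r)$ For every $\gamma\in(0,1]$, there is $C_r(\gamma)$ such that the following holds with $C=C_r(\gamma)$. For all integers $n\ge2$ and $\kappa\ge C\log n$, there is an $(n,\kappa,\gamma)$-family that can be evaluated in time $(n\kappa)^C\exp\big(\exp(\lambda_r(n)^C)\big)$.
\end{quote}

For $r=0$, take $\kappa_0=\lceil K\log n\rceil$. If the integer $K=K(\alpha,\gamma)$ is large enough, then $\gamma\kappa_0/4\ge\alpha$, and Lemma \ref{lem:base} gives an $(n,\kappa_0,\gamma/4)$-family in time $\exp(2^{O(n)})$. Step 1 then gives $(\mathrm P_0)$.

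Assume $(\mathrm P_r)$ and let $\gamma\in(0,1]$. Put $t=\lceil20/\gamma\rceil$, $\gamma'=1/t$ and $\kappa_0=\lceil K\log n\rceil$. Define $n'$ as in Step 2, with $\gamma'$ in place of $\gamma$. Then $n'=O(\kappa_0^2)$, with an implied constant that depends only on $\alpha$ and $t$. So we can choose $K=K(\alpha,\gamma,r)$ large enough that, for all $n\ge2$, condition \eqref{eq:kappa} holds for $\gamma'$ and
\[
\kappa_0\ge C_r(\gamma')\log n'.
\]
Now $(\mathrm P_r)$ supplies an $(n',\kappa_0,\gamma')$-family. Step 2 turns it into an $(n,t\kappa_0,5\gamma')$-family. Step 1 turns that into an $(n,\kappa,20\gamma')$-family for every $\kappa\ge t^2\kappa_0/5$. This threshold is $O(\log n)$, and $20\gamma'\le\gamma$.

It remains to bound the time. Since $n'=O(\log^2n)$, we have $n'\le\lambda(n)^a$ for a constant integer $a$. By \eqref{eq:iter}, $\lambda_r(n')\le\lambda_{r+1}(n)^a$. An evaluation calls the family from $(\mathrm P_r)$ at most $t\kappa$ times, and all other work is polynomial in $n$ and $\kappa$. This proves $(\mathrm P_{r+1})$.

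For fixed $C$, we have $\lambda_3(n)^C=o(\log\log n)$, and so $\exp(\exp(\lambda_3(n)^C))=O(n)$. Thus the families given by $(\mathrm P_3)$ can be evaluated in time polynomial in $n$ and $\kappa$.

\textbf{Step 4: Counting the rows.}
Let $\sigma=\min\{1,s\}$, and fix a rational $\gamma\in(0,1]$ with $\gamma(\alpha+2/\sigma)\le\varepsilon$. Put
\[
n=\max\{2,\lceil\log N\rceil\},\qquad\kappa=\lceil\log k\rceil+\lceil C_3(\gamma)\log n\rceil .
\]
Then $k\le2^\kappa\le kn^{O(1)}$. The family from $(\mathrm P_3)$ is $(k,2^{\gamma\kappa})$-bounded. Apply Lemma \ref{lem:iso} with the least power of two $q$ that satisfies \eqref{eq:q}, so that $q\le2^{\gamma\kappa/\sigma}(n/\delta)^{O(1)}$. Keep the first $N$ columns. The resulting matrix has the required isometry properties, and
\begin{align*}
M&\le2^{(1+\gamma)\alpha\kappa}q^2\le2^{(\alpha+\varepsilon)\kappa}(n/\delta)^{O(1)}\le k^{\alpha+\varepsilon}(n/\delta)^{O(1)},\\
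D&\le2^{(1+\gamma)s\kappa}q\le2^{(s+\varepsilon)\kappa}(n/\delta)^{O(1)}\le k^{s+\varepsilon}(n/\delta)^{O(1)}.
\end{align*}
The ones in column $j$ lie in the rows $(y,z,h_y(j),P_j(z))$. Each such row is computed in time polynomial in $n$, $\kappa$ and $\log q$, all of which are $O(\log(N/\delta))$.
\end{proof}

The exponent $\alpha$ cannot be lowered. This is due to Allen-Zhu, Gelashvili and Razenshteyn \cite{agr}. We include a short proof, in a form that displays the range of $k$.

\begin{proposition}[Lower Bound]\label{prop:lower}
Let $\alpha>1$, $\alpha\ne2$, $\Delta\ge1$ and $1\le k\le N$. Suppose that $\Omega\in\R^{M\times N}$ satisfies $\norm{x}_\alpha^\alpha\le\norm{\Omega x}_\alpha^\alpha\le\Delta\norm{x}_\alpha^\alpha$ for all $k$-sparse $x$. Then, for some $c=c(\alpha,\Delta)>0$,
\[
M\ge
\begin{cases}
c\min\{k^\alpha,\ k^{2-\alpha}N^{\alpha-1}\},&1<\alpha<2,\\
c\min\{k^\alpha,\ N\},&\alpha>2.
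\end{cases}
\]
\end{proposition}

\begin{proof}
Let $\omega_i^T$ be the $i$-th row, and let $w_{i1}\ge w_{i2}\ge\cdots$ be the moduli of its entries, followed by zeros. Testing coordinate vectors gives $N\le\sum_i\norm{\omega_i}_\alpha^\alpha\le\Delta N$. For $j\le k$, testing the sign pattern of the $j$ largest entries of $\omega_i$ gives $(jw_{ij})^\alpha\le\Delta j$. Hence, for all $j\ge1$,
\begin{equation}\label{eq:row}
w_{ij}^\alpha\le\Delta\min\{j,k\}^{1-\alpha}.
\end{equation}
Choose $K$ with $\Delta K^{-|1-\alpha/2|}\le1/2$. Put $u=\lceil KN/k\rceil$ and $F=\sum_i\sum_{j\le u}w_{ij}^\alpha$. We claim that $F\ge N/2$. Let $x$ have independent random signs on a uniformly random set of $k$ coordinates, and zeros elsewhere.

Suppose $\alpha<2$. Then $\sum_{j>u}w_{ij}^2\le u^{1-2/\alpha}\norm{\omega_i}_\alpha^2$. Using the concavity and subadditivity of $z\mapsto z^{\alpha/2}$, we get
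\[
k\le\E\norm{\Omega x}_\alpha^\alpha
\le\sum_i\E\Big(\sum_j\omega_{ij}^2x_j^2\Big)^{\alpha/2}
\le\frac kNF+\sum_i\Big(\frac kN\sum_{j>u}w_{ij}^2\Big)^{\alpha/2}
\le\frac kNF+\frac k2.
\]
Suppose instead $\alpha>2$. Jensen's inequality gives $\Delta k\ge\E\norm{\Omega x}_\alpha^\alpha\ge(k/N)^{\alpha/2}\sum_i\norm{\omega_i}_2^\alpha$. Therefore
\[
N-F\le\sum_i\sum_{j>u}w_{ij}^\alpha\le u^{1-\alpha/2}\sum_i\norm{\omega_i}_2^\alpha\le\Delta K^{1-\alpha/2}N\le\frac N2.
\]
This proves the claim in both cases. By \eqref{eq:row},
\[
\frac N2\le\Delta M\Big(uk^{1-\alpha}+\sum_{j\le u}j^{1-\alpha}\Big).
\]
The first term in the bracket is $O(Nk^{-\alpha})$. The sum is $O((N/k)^{2-\alpha})$ if $\alpha<2$, and $O(1)$ if $\alpha>2$.
\end{proof}

Theorem \ref{thm:main} gives no compression when $k$ is proportional to $N$, which is the regime of \cite{gmm}. There we use signs to control the collisions. The interpolation in the following proof is the Stein--Tomas argument, as used over finite fields in \cite{mt}.

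\begin{proposition}[Linear Sparsity]\label{prop:linear}
Fix $1<\alpha<2$ and $\delta,\rho\in(0,1)$. There is $c>0$ such that, for all large $N$, a matrix with at most $\rho N$ rows, $N$ columns and the $(\delta,\lfloor cN\rfloor)$-RIP in $\ell_\alpha$ can be constructed deterministically in time polynomial in $N$.
\end{proposition}

\begin{proof}
After halving $\rho$, we may assume that $N$ is a power of two, since extra columns can be deleted.

\textbf{Step 1: A small sign matrix.}
Let $r$ be a large integer, $m=4^r$, $g=2^{\lfloor r(2/\alpha-1)\rfloor}$ and $d=gm$. Fix a set $\mathcal A\subseteq\F_{2^r}$ of size $g$ and a non-trivial additive character $\chi:\F_{2^r}\to\{\pm1\}$. Let $G$ be the $m\times d$ matrix with entry $\chi(auv+bu+b'v)$ in row $(u,v)\in\F_{2^r}^2$ and column $(a,b,b')\in\mathcal A\times\F_{2^r}^2$.

The columns of $m^{-1/2}G$ with a given $a$ form an orthonormal basis. Summing first over $v$ shows that two of its columns with different values of $a$ have inner product $\pm2^{-r}$. So $m^{-1}G^TG=I+E$, where $\norm{E}_{1\to\infty}\le2^{-r}$ and $\norm{E}_{2\to2}\le g$. By the Riesz--Thorin theorem,
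\[
\norm{E}_{\alpha\to\alpha/(\alpha-1)}\le2^{-r(2/\alpha-1)}g^{2-2/\alpha}\le1.
\]
Hence, for every $w\in\R^d$,
\begin{equation}\label{eq:G}
m^{-1}\norm{Gw}_\alpha^\alpha\le\big(m^{-1}\norm{Gw}_2^2\big)^{\alpha/2}\le\big(\norm{w}_2^2+\norm{w}_\alpha^2\big)^{\alpha/2}\le2\norm{w}_\alpha^\alpha.
\end{equation}

\textbf{Step 2: Placing it on an expander.}
We use the following result of Capalbo et al.\ \cite[Section 7]{crvw}. For fixed $\mu\in(0,1/2)$ and a fixed power of two $d\ge2$, there are $D\le(\mu^{-1}\log d)^{O(1)}$, with an absolute exponent, and $c>0$ with this property. For every large power of two $N$, one can construct in polynomial time a bipartite multigraph with $N$ left vertices of degree $D$ and $N/d$ right vertices, in which every left set $S$ with $|S|\le cN$ has at least $(1-\mu)D|S|$ neighbours.

Divide the edges at each right vertex into as few groups of size at most $d$ as possible. There are at most $(D+1)N/d$ groups in total. Given $x\in\R^N$, place $x_j$ on each edge at the left vertex $j$. Apply $(mD)^{-1/\alpha}G$ to the values in each group, padded with zeros. This defines a matrix $\Omega$ with at most $(D+1)N/g$ rows. For fixed $\mu$, the bound on $D$ is polynomial in $r$ while $g$ is exponential in $r$. So there are at most $\rho N$ rows once $r$ is a large enough constant.

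Let $x$ be $\lfloor cN\rfloor$-sparse with $\norm{x}_\alpha=1$. In each group, choose as leader an edge whose value has the largest modulus. The edges at $S_\tau=\{j:|x_j|>\tau\}$ meet at least $(1-\mu)D|S_\tau|$ groups, and the leader of each such group is one of these edges. So at most $\mu D|S_\tau|$ of these edges are not leaders. Integrating as in \eqref{eq:nonlead}, we find that the $\alpha$-th powers of the moduli on the non-leaders sum to at most $\mu D$.

Write $\Omega x=\xi+\xi'$, where $\xi$ comes from the leaders and $\xi'$ from the other edges. Since $G$ has entries $\pm1$, we have $1-\mu\le\norm{\xi}_\alpha^\alpha\le1$. By \eqref{eq:G}, we have $\norm{\xi'}_\alpha^\alpha\le2\mu$. The triangle inequality finishes the proof, provided $\mu$ was chosen small enough in terms of $\delta$.
\end{proof}

These matrices come with a recovery guarantee. By \cite[Appendix A]{agr}, the RIP in $\ell_\alpha$, $\alpha\geq1$, of order a constant multiple of $k$ and with small $\delta$ allows one to compute in polynomial time, from $\Omega x+e$ and a bound $\zeta\ge\norm{e}_\alpha$, a vector $\hat x$ with
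\[
\norm{\hat x-x}_\alpha\le C\Big(k^{1/\alpha-1}\min_{x'\ k\text{-sparse}}\norm{x-x'}_1+\zeta\Big).
\]
Theorem \ref{thm:main} provides this for every $x$ and $e$, with an explicit matrix. It also shows that the polynomial dependence on $N$ met in \cite{krishnan} is not needed to preserve the $\ell_\alpha$ geometry of sparse vectors, for any $\alpha>0$.

Three questions are left open. First, we do not know how to remove the factor $k^\varepsilon$. Second, for $1<\alpha<2$ and $k$ much larger than $\sqrt N$, our constructions do not match Proposition \ref{prop:lower}. Third, at $\alpha=2$ the theorem gives nothing beyond the quadratic bound. Non-negative matrices make no use of cancellation on non-negative vectors. For $\alpha\ne2$, Proposition \ref{prop:lower} shows that this costs nothing in the exponent, whereas the Euclidean problem depends on exploiting cancellation.

\begin{thebibliography}{99}

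\bibitem{agr} Z. Allen-Zhu, R. Gelashvili and I. Razenshteyn, Restricted isometry property for general $p$-norms, \emph{IEEE Trans. Inform. Theory} \textbf{62} (2016), 5839--5854.

\bibitem{bgiks} R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, \emph{Proc. 46th Allerton Conference} (2008), 798--805.

\bibitem{bdfkk} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova, Explicit constructions of RIP matrices and related problems, \emph{Duke Math. J.} \textbf{159} (2011), 145--185.

\bibitem{ct} E. J. Cand\`es and T. Tao, Decoding by linear programming, \emph{IEEE Trans. Inform. Theory} \textbf{51} (2005), 4203--4215.

\bibitem{crvw} M. Capalbo, O. Reingold, S. Vadhan and A. Wigderson, Randomness conductors and constant-degree lossless expanders, \emph{Proc. 34th STOC} (2002), 659--668.

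\bibitem{devore} R. A. DeVore, Deterministic constructions of compressed sensing matrices, \emph{J. Complexity} \textbf{23} (2007), 918--925.

\bibitem{fg} O. Friedland and O. Gu\'edon, Sparsity and non-Euclidean embeddings, arXiv:1107.0992.

\bibitem{gmm} V. Guruswami, P. Manohar and J. Mosheiff, $\ell_p$-spread and restricted isometry properties of sparse random matrices, arXiv:2108.13578.

\bibitem{guv} V. Guruswami, C. Umans and S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes, \emph{J. ACM} \textbf{56} (2009), Article 20.

\bibitem{krishnan} S. R. Krishnan, Restricted quasiconvexity isometry property for symmetric $\alpha$-stable random matrices, arXiv preprint, July 2025.

\bibitem{km} C. K\"ummerle and D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475.

\bibitem{mt} G. Mockenhaupt and T. Tao, Restriction and Kakeya phenomena for finite fields, \emph{Duke Math. J.} \textbf{121} (2004), 35--74.

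\bibitem{nss} M. Naor, L. J. Schulman and A. Srinivasan, Splitters and near-optimal derandomization, \emph{Proc. 36th FOCS} (1995), 182--191.

\bibitem{otero} D. Otero and G. R. Arce, Generalized restricted isometry property for alpha-stable random projections, \emph{Proc. ICASSP} (2011).

\bibitem{rrv} R. Raz, O. Reingold and S. Vadhan, Error reduction for extractors, \emph{Proc. 40th FOCS} (1999), 191--201.

\bibitem{shoup} V. Shoup, New algorithms for finding irreducible polynomials over finite fields, \emph{Math. Comp.} \textbf{54} (1990), 435--447.

\bibitem{wz} A. Wigderson and D. Zuckerman, Expanders that beat the eigenvalue bound: explicit construction and applications, \emph{Combinatorica} \textbf{19} (1999), 125--138.

\end{thebibliography}

\end{document}
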